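# Learning the Sparsity and the SNR of a Noisy Sparse Walsh-Hadamard Transform from $\Theta(K^{4/5})$ Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Noise-robust decoders for the $K$-sparse $N$-point Walsh-Hadamard Transform (WHT) are commonly given the noise level and the size of the coefficients. We determine how many time domain samples it takes to learn such parameters. For $K=\Theta(N^\alpha)$ coefficients $\pm\rho$ with random signs and support, at constant signal-to-noise ratio (SNR), estimating $K$, the noise variance or the SNR within a factor $1\pm\epsilon$ takes $\Theta(K^{4/5}\epsilon^{-2/5})$ samples. One hashing stage attains this bound in nearly linear time, and adaptive sampling cannot improve it by more than a constant factor. The exponent $4/5$ becomes $2/3$ if one parameter is given, and $4q/(4q+1)$ if there are $q$ unknown magnitudes. For an arbitrary symmetric law of the coefficients, learning the noise variance takes $\Theta(K/(\epsilon\log K))$ samples.**

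## I. Introduction

An $N$-point Walsh-Hadamard Transform (WHT) with $K=N^\alpha$ randomly placed non-zero coefficients can be computed from $O(K\log N)$ samples [2]. Li, Bradley, Pawar and Ramchandran [1], [3] obtain the same order under Gaussian noise. The decoder in [1] hashes the coefficients into $\Theta(K)$ bins. It then compares bin energies with thresholds built from the coefficient magnitude $\rho$ and the noise variance $\sigma^2$. These parameters are assumed known, and [1] leaves the removal of that assumption for future work.

This paper asks what the assumption is worth: *how many samples does it take to learn $K$, $\rho$ and $\sigma$?* The difficulty is that a random sparse signal is itself white, so second-order statistics reveal only the total power of signal and noise. The noise could be measured in empty bins, but these appear only when the number of bins is nearly $K$.

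*The answer is $\Theta(K^{4/5})$ samples.* At that size a typical bin holds about $K^{1/5}$ coefficients, and the information lies in the sixth cumulant of these overloaded bins. The main part of the work is the converse, which covers every randomized adaptive choice of samples and loses no logarithmic factor. The structure of the hashing front-end is essential: with uniformly random samples and $\alpha<1/2$, the same task needs $\Omega(K\log N)$ samples.

Section II sets up the problem, and Section III reviews earlier work and states the results. Section IV describes the estimator. Section V develops the tools for the converse. Proofs are in the appendices.

*Notations:* Let $N=2^n$. Time indices $m$ and transform indices $k$ range over $\mathbb F_2^n$, and $\chi_k(m)=(-1)^{\langle k,m\rangle}$. The $j$-th cumulant is $\kappa_j$, and $(a)_l=a(a-1)\cdots(a-l+1)$. A dot denotes differentiation in $t$. Positive constants $c,C$ may change from line to line. They, and the constants in asymptotic notation, may depend on the fixed parameters $\alpha,\delta,q,\Lambda$ below, but not on $N$ or $\epsilon$.

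## II. Signal Model and Problem Formulation

We absorb the factor $1/\sqrt N$ into the coefficients and write
$$y_m=x_m+w_m,\qquad x_m=\sum_k X_k\chi_k(m),\qquad w\sim\mathcal N(0,\sigma^2I). \tag{1}$$
The support of $X$ is a uniformly random set of size $K$. The non-zero values are independent and have fair random signs. Their magnitude $\rho$ takes one of $q$ values $\rho_1<\dots<\rho_q$. The $\pm\rho$ model of [1] is the case $q=1$. We put $\mathrm{SNR}=K\,\mathbb E[\rho^2]/\sigma^2$, which up to a constant is the per-bin ratio used by the tests in [1].

Fix $\alpha\in(0,1)$ and $\Lambda\ge4q$, and let $K_0=\lceil N^\alpha\rceil$. The class $\mathcal C_q$ consists of the models in which

- $K\in[K_0/2,\,2K_0]$ and $\mathrm{SNR}\in[1/\Lambda,\Lambda]$;
- each magnitude has probability at least $1/\Lambda$;
- $1+1/\Lambda\le\rho_{l+1}/\rho_l\le\Lambda$ for all $l<q$.

An algorithm reads entries of $y$. It may be randomized and may choose each index after seeing the earlier values. As in [1], $y$ is a single noisy vector, so reading an entry twice gives nothing new. The *sample complexity* of a task is the least $M$ for which some algorithm reading at most $M$ entries succeeds with probability at least $2/3$ on every model in the class.

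An *$\epsilon$-estimate* is correct within a factor $1\pm\epsilon$. In Theorems 1 and 2 we fix $0<\delta<\min(\alpha/2,1-\alpha)$, take $N$ large, and allow $N^{-\delta}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant.

## III. Related Work and Our Results

### A. Related Work

The closest results for Fourier samples are linear in $K$. Yaroslavtsev and Zhou [4] estimate the fraction of energy outside the top $K$ Walsh coefficients from $O(K)$ samples at constant accuracy. They also show that non-adaptive tests need $\Omega(\sqrt K)$ samples to tell a random sparse signal from white noise. Bandeira, Lewis and Mixon [5] detect a $K$-sparse signal from $O(K)$ Fourier samples.

For worst-case signals, linear cost is unavoidable. If $K$ is a power of two, a signal that is constant on a random affine subspace of density $1/K$, and zero elsewhere, has $K$ coefficients $\pm\rho$. An algorithm with $o(K)$ samples almost always misses that subspace. Our savings come from the random model.

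Sparsity can be estimated from few measurements when the measurement vectors can be designed [6], [7]. Time domain samples do not allow this. For independent Gaussian measurement vectors and $\alpha<1/2$, Verzelen and Gassiat [8] show that SNR estimation needs order $K\log N$ measurements. Comminges, Collier, Ndaoud and Tsybakov [9] find the optimal rate for the noise variance when a sparse vector is observed directly. The upper bound in Theorem 3 uses the characteristic function estimator studied there.

Moment methods are classical for SNR estimation [10] and for mixtures [11]. Lower bounds by moment matching and Chebyshev polynomials are also standard [11], [12]. Martingales and stochastic calculus have been used against adaptive query algorithms in [13], [14], with bounds that carry logarithmic factors. To our knowledge, the log-free inequality in Lemma 1 and the sample complexities below are new.

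### B. Our Results

**Theorem 1.** *Let $M_q=(K^{2q}/\epsilon)^{2/(4q+1)}$, so that $M_1=K^{4/5}\epsilon^{-2/5}$. On the class $\mathcal C_q$:*

1) **Sample complexity:** *With probability at least $0.99$, Algorithm 1 reads $O(M_q)$ samples and returns $\epsilon$-estimates of $K$, $\sigma^2$, the SNR and every $\rho_l$. It is not given $\alpha$ or $K_0$.*
2) **Computational complexity:** *On the same event it uses $O(M_q\log M_q)$ arithmetic operations and finds the roots of one polynomial of degree $q$.*
3) **Converse:** *An $\epsilon$-estimate of any one of $K$, $\sigma^2$ and the SNR has sample complexity $\Omega(M_q)$, even with adaptive sampling.*

*Proof.* See Appendix A. □

**Theorem 2.** *On the class $\mathcal C_1$:*

1) **Side information:** *If one of $K,\rho,\sigma$ is given, an $\epsilon$-estimate of either of the others has sample complexity $\Theta((K/\epsilon)^{2/3})$.*
2) **Detection:** *If all three are given, distinguishing $y$ from white Gaussian noise of the same power has sample complexity $\Theta(K^{2/3})$.*
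3) **Unstructured sampling:** *Let $\alpha<1/2$. If no parameter is given and the sample set is uniformly random, an $\epsilon_0$-estimate of $K$, $\sigma^2$ or the SNR needs $\Omega(K\log N)$ samples.*

*Proof.* See Appendix B. □

The analysis in [1] treats one heavily loaded bin as Gaussian. The proof of part 2 shows that the whole noisy signal looks Gaussian to any observer with $o(K^{2/3})$ samples.

**Theorem 3.** *Fix $0<\epsilon\le\min(1/3,1-\alpha)$ and let $N$ be large. Suppose only that $K\le K_0$, that $\sigma^2\in[1,2]$, and that the non-zero values are i.i.d. from some symmetric law on a uniformly random support. Estimating $\sigma^2$ within $\pm\epsilon$ has sample complexity $\Theta(K_0/(\epsilon\log K_0))$.*

*Proof.* See Appendix C. □

## IV. Parameter Estimation from Overloaded Bins

### A. Hashing Front-End

We use one stage of the front-end of [1], [2], with no shifts. Let $B=2^b$, and let $\Psi\in\mathbb F_2^{n\times b}$ embed $\mathbb F_2^b$ as the first $b$ coordinates. A $B$-point WHT gives
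$$U[j]=\frac1B\sum_{\ell\in\mathbb F_2^b}(-1)^{\langle j,\ell\rangle}y_{\Psi\ell}=\sum_{k:\,\Psi^Tk=j}X_k+\xi[j],$$
where the $\xi[j]$ are independent $\mathcal N(0,\sigma^2/B)$. Let $S_i$ be $B$ times the $2i$-th cumulant of the uniform distribution on the $2B$ numbers $\pm U[j]$. For instance, with $V_i=B^{-1}\sum_jU[j]^{2i}$,
$$S_1=BV_1,\qquad S_2=B(V_2-3V_1^2),\qquad S_3=B(V_3-15V_2V_1+30V_1^3).$$

**Proposition 1.** *(Bin Cumulants) Fix $r$. Suppose that all magnitudes satisfy $\rho^2\le C\sigma^2/K$, that $B\le K$, and that $1\le\lambda\le\sqrt B$. With probability $1-O(\lambda^{-2})$, for all $1\le i\le r$,*
$$\Big|S_i-K\,\mathbb E[\rho^{2i}]-\sigma^2\mathbf 1_{i=1}\Big|\le C\sigma^{2i}K^{1-i}\left(\frac{\lambda}{\sqrt B}\Big(\frac KB\Big)^{i-1}+\frac KN\right). \tag{2}$$

*Proof.* See Appendix D. □

### B. Solving for the Parameters

*1) A Simple Example:* For $q=1$, the statistics $S_1,S_2,S_3$ approximate $\sigma^2+K\rho^2$, $K\rho^4$ and $K\rho^6$. This suggests
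$$\widehat K=S_2^3/S_3^2,\qquad \widehat\rho^{\,2}=S_3/S_2,\qquad \widehat\sigma^2=S_1-S_2^2/S_3 .$$
Compare the parameter triples $(K,\rho^2,\sigma^2)=(K_0,1/K_0,1)$ and $(K_0/4,2/K_0,3/2)$. Their SNRs are $1$ and $1/3$. They have the same targets for $S_1$ and $S_2$, and their targets for $S_3$ differ by $K_0^{-2}$. The random error in $S_3$ is of order $B^{-5/2}$, so $S_3$ separates them once $B$ is of order $K_0^{4/5}$.

*2) General Case:* For $q$ magnitudes we solve $2q$ moment equations by Prony's method, which consists of a Hankel system, the roots of a polynomial, and a Vandermonde system. A cheaper pilot step first finds the order of magnitude of $K$.

**Algorithm 1** Parameter Estimation

`Input:` Access to $y$, and the numbers $q,\Lambda,\epsilon$.

`Set:` A large constant $C_1=C_1(q,\Lambda)$.

1. Start from the least power of two $B\ge n$. Double $B$ until $BS_2/S_1^2\ge B^{-1/3}$. Put $\widetilde K=B^{4/3}$.
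2. Let $B$ be the least power of two above $C_1(\widetilde K^{2q}/\epsilon)^{2/(4q+1)}$. Compute $S_1,\dots,S_{2q+1}$.
3. Solve $\sum_{l=1}^q\widehat K_l\,\widehat\rho_l^{\,2i}=S_i$ for $i=2,\dots,2q+1$, and put $\widehat P=\sum_l\widehat K_l\widehat\rho_l^{\,2}$.

**return** the $\widehat\rho_l$, $\widehat K=\sum_l\widehat K_l$, $\widehat\sigma^2=S_1-\widehat P$ and $\widehat{\mathrm{SNR}}=\widehat P/\widehat\sigma^2$. Report failure if a step is undefined.

## V. Limits of Adaptive Sampling

A *test* is an algorithm that accepts or rejects. Fix a test that reads at most $M$ entries. For $z\in\mathbb R^N$, let $F(z)$ be its acceptance probability on $z+w$. Since $\sigma>0$, the function $F$ is smooth with bounded derivatives.

### A. Adding One Coefficient

For a set $\mathcal M\subseteq\mathbb F_2^n$, let $E_j(\mathcal M)$ count the $j$-tuples from $\mathcal M$ that sum to zero. Equivalently,
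$$E_j(\mathcal M)=\frac1N\sum_k\Big(\sum_{m\in\mathcal M}\chi_k(m)\Big)^j. \tag{3}$$

**Lemma 1.** *For any $z$ and any real weights $b_k$, there is an expansion $\sum_kb_kF(z+\theta\chi_k)=\sum_{j\ge0}c_j\theta^j$, valid for all $\theta$, in which*
$$|c_j|\le\sigma^{-j}\Big(N\sum_kb_k^2\Big)^{1/2}\sqrt{\frac{M^{j-1}}{(j-1)!}}\qquad(j\ge1). \tag{4}$$
*If the test reads a fixed set $\mathcal M$ and $b_k=1/N$, then also $|c_j|\le\sigma^{-j}\sqrt{E_j(\mathcal M)/j!}$.*

*Proof.* See Appendix E. □

A subspace of size $M$ has $E_j=M^{j-1}$. Thus every adaptive test obeys the bound for a subspace, up to a factor $\sqrt j$.

For a random signal $x$ independent of $w$, define
$$G(\theta)=\frac1{2N}\sum_k\mathbb E\big[F(x+\theta\chi_k)+F(x-\theta\chi_k)\big]=\sum_{i\ge0}c_{2i}\theta^{2i}. \tag{5}$$
By averaging, these coefficients satisfy Lemma 1 with $b_k=1/N$. The heat equation says that $\partial F/\partial(\sigma^2)=\frac12\Delta F$. Writing the Laplacian in the orthonormal basis $\chi_k/\sqrt N$ gives
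$$\frac{\partial}{\partial(\sigma^2)}\,\mathbb EF(x)=c_2. \tag{6}$$

### B. Moving along a Path of Models

Let $p=K_0/N$. In the *independent model* with parameters $(\pi_l,u_l)_{l\le q}$ and $\sigma^2$, the $X_k$ are i.i.d. Their law $\mu$ puts mass $p\pi_l/2$ on each of $\pm\sqrt{u_l/K_0}$ and the remaining mass on $0$. Conditioned on the number of non-zero coefficients, this is the model of Section II.

A *regular path* is a $C^1$ curve of these parameters, indexed by $t\in[0,\tau]$ with $\tau\le1$. We require $\pi_l\ge0$ and $u_l,\sigma^2\ge c$, and that all parameters and their derivatives are $O(1)$.

**Proposition 2.** *(Matched Cumulants) Fix $r\ge2$. Suppose that $\sigma^2+N\kappa_2(\mu)$ and $\kappa_{2i}(\mu)$, $2\le i<r$, are constant along a regular path. Let $f(t)$ be the acceptance probability of a test that reads at most $M\le K_0\ln N$ entries. Then*
$$|f(\tau)-f(0)|\le C\tau\,\eta\,K_0\,(M/K_0)^r e^{CM/K_0}+o(1), \tag{7}$$
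*where $\eta=M^{-1/2}$ and the $o(1)$ is uniform over tests. If the test reads a fixed set $\mathcal M$ of size $M$, one may take $\eta=\sqrt{E_{2r}(\mathcal M)}/M^r$ instead.*

*Proof.* See Appendix F. □

## VI. Conclusions

The parameters assumed by the decoder of [1] can be learned from polynomially fewer than $K$ samples. For this purpose the hashing front-end is optimal up to a constant factor among all adaptive sampling rules. Each further cumulant that the task requires raises the exponent, through $2/3,\,4/5,\dots$, towards $1$.

Our constants depend on the SNR range and have not been optimized. The converse uses the noise for smoothing, so it does not determine the sample complexity when the SNR grows polynomially with $N$.

## Appendix A: Proof of Main Results in Theorem 1

### A. Sample Complexity

In $\mathcal C_q$ every $K\rho_l^2/\sigma^2$ is $\Theta(1)$, so Proposition 1 applies.

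*Pilot step.* Use (2) with $\lambda=B^{1/16}$ for all powers of two $B\in[n,K]$. The failure probabilities sum to $O(n^{-1/8})$. Outside these failures,
$$\frac{BS_2}{S_1^2}=\frac{\gamma B}{K}+O\Big(B^{-7/16}+\frac KN\cdot\frac BK\Big),\qquad \gamma=\frac{K^2\mathbb E[\rho^4]}{(\sigma^2+K\mathbb E[\rho^2])^2}=\Theta(1).$$
For large $N$ the error term is at most $\frac12(B^{-1/3}+\gamma B/K)$. The doubling therefore continues while $B^{4/3}<K/(3\gamma)$ and stops once $B^{4/3}\ge3K/\gamma$. Hence $\widetilde K=\Theta(K)$, at a cost of $O(K^{3/4})$ samples.

*Main step.* On this event the final $B$ is $\Theta(C_1M_q)$. It takes one of a bounded number of values, with a bound independent of $C_1$. Also,
$$M_q=K(\epsilon^2K)^{-1/(4q+1)}=o(K),\qquad K/N=o(\epsilon).$$
Apply (2) at each of these values of $B$, with a large constant $\lambda$. With overall probability at least $0.99$, each of $S_1,\dots,S_{2q+1}$ has relative error at most
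$$C\lambda K^{2q}B^{-2q-1/2}+o(\epsilon)\le c\,\epsilon .$$
Here $c$ can be made as small as we wish by increasing $C_1$.

The equations of Step 3 are equivariant under rescaling of the weights and of the magnitudes. We may therefore analyze them in the variables $u_l=K\rho_l^2/\sigma^2$ and $\pi_l=\mathbb P(\rho=\rho_l)$. The numbers $K^{i-1}\sigma^{-2i}S_i$, $2\le i\le2q+1$, approximate the moments of orders $0,\dots,2q-1$ of $\sum_l\pi_lu_l^2\delta_{u_l}$.

These measures lie in a compact family with positive weights and distinct positive atoms. On that family the Hankel matrix is invertible and the roots are simple. Prony's solution is thus uniformly Lipschitz near it. All $\widehat K_l$ and $\widehat\rho_l$ have relative error $O(c\epsilon)$, and so do $\widehat K$ and $\widehat P$. Since the SNR is at most $\Lambda$, the same holds for $\widehat\sigma^2$ and $\widehat{\mathrm{SNR}}$.

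### B. Computational Complexity

Each value of $B$ costs one fast WHT and $O(B)$ further operations. The pilot sizes grow geometrically, so the total is $O(M_q\log M_q)$. Step 3 has constant size.

### C. Converse

We build a path that preserves all cumulants through order $4q$. Define
$$\Phi_p(\pi,u)=\big(NK_0^{i-1}\kappa_{2i}(\mu)\big)_{i=2}^{2q+1}.$$
The $2i$-th moment of $\mu$ is $pK_0^{-i}\sum_l\pi_lu_l^i$. So $\Phi_p$ is a polynomial in $(p,\pi,u)$, and $\Phi_0=(\sum_l\pi_lu_l^i)_{i=2}^{2q+1}$.

Start at $\pi_l=1/q$, $u_l=l$, $\sigma^2=1$. A tangent vector $(\dot\pi,\dot u)$ defines a functional on polynomials,
$$\mathcal L(g)=\sum_l\big(\dot\pi_lg(u_l)+\pi_l\dot u_lg'(u_l)\big).$$
The Jacobian $D\Phi_0$ sends the tangent vector to $(\mathcal L(u^i))_{i=2}^{2q+1}$. By Hermite interpolation, a polynomial in the span of $u^2,\dots,u^{2q+1}$ can have any values and first derivatives at $u_1,\dots,u_q$. Hence $D\Phi_0$ is invertible. For a constant $\tau_0>0$ and all small $p$, the equation
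$$(\dot\pi,\dot u)=(D\Phi_p)^{-1}(0,\dots,0,1)^T$$
therefore has a solution on $[0,\tau_0]$ with bounded derivative. Choose $\sigma^2(t)$ so that $\sigma^2+\sum_l\pi_lu_l$ is constant. For small $\tau_0$ this is a regular path, and it satisfies Proposition 2 with $r=2q+1$.

Next we check that the parameters move. At $p=t=0$ we have $\mathcal L(u^i)=0$ for $2\le i\le2q$, and $\mathcal L(u^{2q+1})=1$. Let $g(u)=\prod_l(u-u_l)^2$. The identities $\mathcal L(ug)=\mathcal L(g)=0$ give
$$\mathcal L(u)=-1/g(0)<0,\qquad \mathcal L(1)=g'(0)/g(0)^2<0 .$$
These are the derivatives of $\sum_l\pi_lu_l$ and $\sum_l\pi_l$. By continuity they stay below $-c$ when $p$ and $\tau_0$ are small. Take $\tau=C_2\epsilon$ with $C_2$ large. Then each of $K_0\sum_l\pi_l$, $\sigma^2$ and $\sum_l\pi_lu_l/\sigma^2$ changes by a factor of at least $1+5\epsilon$ between the endpoints.

At either endpoint, $K=(1+o(\epsilon))K_0\sum_l\pi_l$ with probability $1-o(1)$, because $\epsilon\sqrt{K_0}\to\infty$. Conditioned on such a $K$, the model belongs to $\mathcal C_q$. Thresholding an $\epsilon$-estimate thus gives a test with $|f(\tau)-f(0)|\ge1/3-o(1)$. For $M\le K_0$, however, (7) gives
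$$|f(\tau)-f(0)|\le C\epsilon M^{2q+1/2}K_0^{-2q}+o(1).$$
Hence $M=\Omega(M_q)$. □

## Appendix B: Proof of Theorem 2

### A. Fixing the Number of Coefficients

Fix $\rho^2=O(1/K_0)$, $\sigma\ge c$ and $M\le K_0$. Let $\phi(K')$ be the acceptance probability when there are exactly $K'$ coefficients $\pm\rho$.

Given $K'\le N/2$ coefficients, one more is placed uniformly outside their support, with a fair sign. Apply (4) with $b_k=1/(N-K')$ outside the support and $b_k=0$ on it. Then $N\sum_kb_k^2\le2$, and the odd terms cancel. Therefore
$$|\phi(K'+1)-\phi(K')|\le C\sqrt M/K_0 .$$
A binomial count with mean $K\le2K_0$ deviates from $K$ by at most $\sqrt K$ on average. It exceeds $N/2$ with probability $o(1)$. Replacing it by exactly $K$ thus changes the acceptance probability by
$$O\big(\sqrt{M/K_0}\big)+o(1). \tag{8}$$

### B. Side Information

Take $B$ to be a power of two of size about $C(K_0/\epsilon)^{2/3}$. By (2), $S_1$ and $S_2$ estimate $\sigma^2+K\rho^2$ and $K\rho^4$ with relative error $c\epsilon$. Given one parameter, these two equations determine the others. The relative errors remain $O(c\epsilon)$ because $\mathrm{SNR}\in[1/\Lambda,\Lambda]$.

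For the converse, set $\sigma^2=2-\pi u$ and use the paths
$$(\pi,u)=(1,1+t),\qquad(1+t,1),\qquad\big(1+t,(1+t)^{-1}\big).$$
They fix the expected sparsity, $\rho$ and $\sigma$, respectively. Along each path the other two parameters change at a constant relative rate. With $r=2$, $\tau=C_2\epsilon$ and $M\le K_0$, the bound (7) is $C\epsilon M^{3/2}/K_0+o(1)$. Conclude as in Appendix A. On the first path, (8) lets us take $K=K_0$ exactly, since $(K_0/\epsilon)^{2/3}=o(K_0)$.

### C. Detection

Scale so that $\sigma=1$. The statistic $S_2$ has target $K\rho^4=\Theta(1/K)$ under the sparse model. Under white noise its target is $0$, by Proposition 1 with $\rho=0$. In both cases the error is $O(B^{-3/2}+1/N)$ with probability $0.99$. So $B=O(K^{2/3})$ suffices.

For the converse, take $\pi=tK/K_0$, $u=K_0\rho^2$ and $\sigma^2(t)=1+(1-t)K\rho^2$ for $t\in[0,1]$. This path starts at white noise. By (7) with $r=2$, and (8), the two acceptance probabilities differ by at most $CM^{3/2}/K+o(1)$ when $M\le K^{2/3}$.

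### D. Unstructured Sampling

Let $\mathcal M$ be a uniformly random set of size $M=\lfloor c_0K_0\ln N\rfloor$. Smaller random sets can be simulated from it.

List $\mathcal M$ in random order and consider a $6$-tuple of positions in the list. In $O(M^3)$ tuples, every position occurs an even number of times. Every other tuple sums to zero with probability at most $1/(N-6)$. So $\mathbb E\,E_6(\mathcal M)\le C(M^3+M^6/N)$, and $\mathbb E\eta\le C(M^{-3/2}+N^{-1/2})$.

Apply (7) with $r=3$ to the path of Appendix A and average over $\mathcal M$. The difference of acceptance probabilities is at most
$$C(\ln N)^3N^{Cc_0}\big(K_0^{-1/2}+K_0N^{-1/2}\big)+o(1).$$
This tends to zero when $\alpha<1/2$ and $c_0$ is small. □

## Appendix C: Proof of Theorem 3

### A. Estimator

Choose a power of two $B$ with $\frac{\epsilon}{80}\ln K_0\le K_0/B\le\frac{\epsilon}{40}\ln K_0$. Put $s^2=\frac14\ln K_0$ and
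$$\widehat\varphi=\frac1B\sum_j\cos\big(s\sqrt B\,U[j]\big),\qquad \widehat\sigma^2=-\frac{2\ln\widehat\varphi}{s^2}.$$
Let $n_j$ be the number of non-zero coefficients in bin $j$. Its mean is $L=K/B$. Let $\psi\in[-1,1]$ be the characteristic function of a non-zero value at $s\sqrt B$. Then $\mathbb E\widehat\varphi=e^{-\sigma^2s^2/2}\,\mathbb E\psi^{n_j}$. For $K\ge1$,
$$L^l\Big(1-\frac{l^2}K-\frac{l^2B}N\Big)\le\mathbb E(n_j)_l=\frac{(K)_l(N/B)_l}{(N)_l}\le L^l. \tag{9}$$
Expanding $\psi^{n_j}=\sum_l(\psi-1)^l(n_j)_l/l!$ gives
$$\big|\mathbb E\psi^{n_j}-e^{L(\psi-1)}\big|\le Ce^{2L}(1+L)(1/B+K/N).$$
This bound is trivial for $K=0$. It is $o(e^{-2L})$, because $e^{4L}\le K_0^{\epsilon/10}$ and $\epsilon\le1-\alpha$. Thus $\frac12e^{-2L}\le\mathbb E\psi^{n_j}\le1$, and $\mathbb E\widehat\varphi\ge\frac12K_0^{-1/4-\epsilon/20}$.

Given the support, the bins are independent, so $\widehat\varphi$ has conditional variance at most $1/B$. Moving one support element changes its conditional mean by at most $4/B$. Exposing the support one element at a time bounds the variance of that mean by $16K/B^2$.

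The standard deviation of $\widehat\varphi$ is therefore at most $K_0^{-1/2+o(1)}$. With probability $1-o(1)$,
$$\tfrac14e^{-2L}\le\widehat\varphi\,e^{\sigma^2s^2/2}\le2 .$$
On this event $|\widehat\sigma^2-\sigma^2|\le(4L+2\ln4)/s^2\le0.4\epsilon+o(1)$.

### B. Converse

Let $d=\lceil\ln K_0\rceil$, $A=108\epsilon d^2$ and $J=[A/d^2,A]$. Chebyshev's extremal inequality states that a polynomial of degree at most $d$ bounded by $1$ on $[-1,1]$ is bounded by $(|v|+\sqrt{v^2-1})^d$ at any real $v$ with $|v|>1$. After rescaling, every $h$ of degree at most $d$ satisfies
$$|h(0)|\le\Big(\frac{d+1}{d-1}\Big)^d\max_J|h|\le9\max_J|h| .$$
By the Hahn-Banach and Riesz theorems, there is a signed measure $\omega$ on $J$, of total variation at most $9$, with $\int h\,d\omega=h(0)$ for all these $h$. Put $\zeta(du)=3\epsilon\,\omega(du)/u$. Then
$$|\zeta|(J)\le\tfrac14,\qquad\int u\,d\zeta=3\epsilon,\qquad\int u^i\,d\zeta=0\quad(2\le i\le d+1).$$

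For $t\in[0,1]$, let $\nu_t=\frac14\delta_4+(1-t)\zeta_-+t\zeta_+$ and $\sigma^2(t)=2-3\epsilon t$. Let the $X_k$ be i.i.d. compound Poisson, with jumps $\pm\sqrt{u/K_0}$ of fair sign arriving at intensity $p\,\nu_t(du)$.

The total number of jumps is Poisson with mean at most $K_0/2$, so $K\le K_0$ with probability $1-o(1)$. Given such a $K$, the model satisfies the hypotheses of the theorem. Its expected signal power lies in $[1,1+27\epsilon]$, so these instances also have constant SNR.

Differentiating the Poisson intensity and using (5) and (6), we get
$$\dot f=K_0\int\big(G(\sqrt{u/K_0})-G(0)\big)\,\zeta(du)-3\epsilon c_2=K_0\sum_{i\ge d+2}c_{2i}K_0^{-i}\int u^i\,d\zeta .$$
Since $\sigma\ge1$ and $(2i-1)!\ge(i!)^2$, Lemma 1 gives $|c_{2i}|\le M^i/i!$. If $M\le K_0/(108e^3\epsilon d)$, then
$$|\dot f|\le K_0\sum_{i\ge d+2}\Big(\frac{eAM}{K_0d}\Big)^i\le K_0e^{-2d}\le\frac1{K_0}.$$
The noise variances at the endpoints differ by $3\epsilon$, so no estimator with this many samples succeeds. □

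## Appendix D: Proof of Proposition 1

Scale so that $\sigma=1$, and put $Z_j=\sqrt B\,U[j]$. Given the loads $n_j$, the $Z_j$ are independent. In the expansion of an even moment, only terms in which each coefficient has an even power survive. Since $B\rho^2\le CB/K\le C$,
$$\mathbb E[Z_j^{2i}\mid n_j]=\sum_{l=0}^i\beta_{il}(n_j)_l,\qquad 0\le\beta_{il}\le C(B/K)^l. \tag{10}$$
By (9), every fixed moment of $Z_j$ is $O(1)$.

The loads are multivariate hypergeometric and hence negatively associated [15]. In particular, non-decreasing functions of two different loads have non-positive covariance. The right side of (10) is non-decreasing in $n_j$, so $B^{-1}\sum_jZ_j^{2i}$ has variance $O(1/B)$.

Let $Z^*$ be the analogue of $Z_j$ when each coefficient is non-zero independently with probability $K/N$. Its load has factorial moments $(N/B)_l(K/N)^l$. These agree with the moments in (9) up to a factor $1+O(1/K)$. Thus $\mathbb EZ_j^{2i}=\mathbb E(Z^*)^{2i}+O(1/K)$.

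By Chebyshev's inequality, with probability $1-O(\lambda^{-2})$ the first $r$ even empirical moments are within $O(\lambda/\sqrt B)$ of those of $Z^*$. Cumulants are polynomials in these bounded moments. Hence
$$B^{i-1}S_i=\kappa_{2i}(Z^*)+O(\lambda/\sqrt B).$$
Finally, cumulants add over the noise and the $N/B$ independent coefficients in a bin:
$$\kappa_{2i}(Z^*)=\mathbf 1_{i=1}+B^{i-1}N\Big(\frac KN\mathbb E[\rho^{2i}]+O\big((K/N)^2K^{-i}\big)\Big).$$
Dividing by $B^{i-1}$ gives (2). □

## Appendix E: Proof of Lemma 1

By scaling, averaging and padding, assume that $\sigma=1$ and that the test is deterministic and reads exactly $M$ distinct indices $m_1,\dots,m_M$. We use standard facts of stochastic calculus [16].

Let $W$ be a Brownian motion on $[0,M]$. Answer the $i$-th query with $z_{m_i}+W_i-W_{i-1}$. Since the indices are distinct, this reproduces the law of the test on $z+w$. Let $\mathcal A\in\{0,1\}$ be its output.

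The process $m(t)=m_{\lceil t\rceil}$ is predictable. By Lévy's characterization, for each $k$,
$$W^k_t=\int_0^t\chi_k(m(s))\,dW_s$$
is a Brownian motion. The likelihood ratio of the transcript under $z+\theta\chi_k$, relative to $z$, is
$$\exp\big(\theta W_M^k-\theta^2M/2\big)=\sum_{j\ge0}\theta^jI_j^k(M).$$
Here $I_0^k=1$ and $I_j^k(t)=\int_0^tI_{j-1}^k\,dW^k$. We have $\mathbb EI_j^k(M)^2=M^j/j!$, and the series converges in $L^2$. Therefore
$$c_j=\mathbb E[\mathcal AY_j],\qquad Y_j=\sum_kb_kI_j^k(M).$$
For $j\ge1$ we have $\mathbb EY_j=0$, so $|c_j|\le\frac12\|Y_j\|_2$.

For each *fixed* index $m$, define the martingale
$$D_t(m)=\sum_kb_k\chi_k(m)I_{j-1}^k(t).$$
Then $Y_j=\int_0^MD_t(m(t))\,dW_t$. However the test chooses its queries, $m(t)$ spends at most one unit of time at each index. The Itô isometry, Doob's $L^2$ maximal inequality and Parseval's identity now give
$$\begin{aligned}\mathbb EY_j^2&=\mathbb E\int_0^MD_t(m(t))^2dt\le\sum_m\mathbb E\sup_{t\le M}D_t(m)^2\\&\le4\sum_m\mathbb ED_M(m)^2=4N\sum_kb_k^2\,\frac{M^{j-1}}{(j-1)!}.\end{aligned}$$
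This proves (4).

For a fixed set $\mathcal M$, the integrands $\chi_k(m(t))$ are deterministic. Induction on $j$ with the Itô isometry gives
$$\mathbb E\big[I_j^k(M)I_j^{k'}(M)\big]=\frac1{j!}\Big(\sum_{m\in\mathcal M}\chi_{k+k'}(m)\Big)^j.$$
Averaging over $k,k'$ and using (3), we get $\mathbb EY_j^2=E_j(\mathcal M)/j!$. □

For a single $k$, the term $j=1$ also shows that, at every $z$ and $\theta$,
$$|\partial_\theta F(z+\theta\chi_k)|\le\sqrt M/\sigma. \tag{11}$$

## Appendix F: Proof of Proposition 2

Fix $t$, put $a_l=\sqrt{u_l/K_0}$, and define the operator
$$Th(\theta)=\sum_l\pi_l\Big(\frac{h(\theta+a_l)+h(\theta-a_l)}2-h(\theta)\Big).$$
Then $I+pT$ is convolution with $\mu$. Let $G$ be as in (5). Define $H$ in the same way, but with $x-X_k\chi_k$ in place of $x$ in the $k$-th summand. Independence of the coefficients gives $G=(I+pT)H$.

Differentiate the $N$ factors of $\mu^{\otimes N}$, and use (6) for the noise. This gives
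$$\dot f=K_0(\dot TH)(0)+c_2\,\frac{d\sigma^2}{dt}. \tag{12}$$

*The low-order terms cancel.* Write $G=Q+R$, where $Q=\sum_{i<r}c_{2i}\theta^{2i}$. The operator $T$ lowers the degree of a polynomial, so $H_Q=(I+pT)^{-1}Q$ is a well-defined polynomial. On polynomials,
$$I+pT=\exp\Big(\sum_j\kappa_j(\mu)\frac{\partial_\theta^j}{j!}\Big),\qquad p\dot T(I+pT)^{-1}=\sum_j\dot\kappa_j(\mu)\frac{\partial_\theta^j}{j!}.$$
By the hypothesis on the path,
$$K_0(\dot TH_Q)(0)=N\sum_{1\le i<r}\dot\kappa_{2i}(\mu)\,c_{2i}=-c_2\,\frac{d\sigma^2}{dt}.$$
With $H_R=H-H_Q$, equation (12) becomes $\dot f=K_0(\dot TH_R)(0)$.

*The remainder is small.* Fix an integer $\ell_0>\alpha/(1-\alpha)$. Since $(I+pT)H_R=R$,
$$H_R=\sum_{\ell<\ell_0}(-pT)^\ell R+(-pT)^{\ell_0}H_R .$$
Let $\|h\|$ be the supremum of $|h(\theta)|+K_0^{-1/2}|h'(\theta)|$ over $|\theta|\le(\ell_0+1)\max_la_l$. On a regular path, $a_l$ and $\dot a_l$ are $O(K_0^{-1/2})$. Hence $|(\dot TT^\ell h)(0)|\le C\|h\|$ for $\ell\le\ell_0$, and
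$$|\dot f|\le CK_0\|R\|+CK_0p^{\ell_0}\|H_R\|. \tag{13}$$

By (11), $\|H\|\le1+C\sqrt{M/K_0}$. By (4), $\|H_Q\|\le C(1+M/K_0)^r$. The last term of (13) is therefore $O(K_0p^{\ell_0}\ln^rN)=o(1)$.

For even $j\ge2r$, Lemma 1 gives
$$|c_j|\le\frac{\eta\,(\sqrt M/\sigma)^j}{\sqrt{(j-1)!}}$$
with either choice of $\eta$. For a fixed set this uses $E_j\le M^{j-2r}E_{2r}$, which follows from (3). With $v=C\sqrt{M/K_0}$,
$$\|R\|\le\eta\sum_{j\ge2r}\frac{(1+j)v^j}{\sqrt{(j-1)!}}\le C\eta\,v^{2r}\sum_{i\ge0}\frac{(2v)^i}{\sqrt{i!}}\le C\eta\,v^{2r}e^{4v^2}.$$
The last step is the Cauchy-Schwarz inequality. Substituting in (13) and integrating over $[0,\tau]$ proves (7). □

## References

[1] X. Li, J. K. Bradley, S. Pawar and K. Ramchandran, "Robustifying the sparse Walsh-Hadamard transform without increasing the sample complexity of $O(K\log N)$."

[2] R. Scheibler, S. Haghighatshoar and M. Vetterli, "A fast Hadamard transform for signals with sub-linear sparsity in the transform domain," arXiv:1310.1803.

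[3] X. Li, J. K. Bradley, S. Pawar and K. Ramchandran, "SPRIGHT: A fast and robust framework for sparse Walsh-Hadamard transform," arXiv:1508.06336.

[4] G. Yaroslavtsev and S. Zhou, "Fast Fourier sparsity testing," arXiv:1910.05686.

[5] A. S. Bandeira, M. E. Lewis and D. G. Mixon, "Discrete uncertainty principles and sparse signal processing," arXiv:1504.01014.

[6] M. E. Lopes, "Unknown sparsity in compressed sensing: Denoising and inference," arXiv:1507.07094.

[7] "Joint sparsity-order and variance estimation from sparse binary compressive measurements via profile occupancy energy mixture (POEM)," arXiv:2612.20104.

[8] N. Verzelen and E. Gassiat, "Adaptive estimation of high-dimensional signal-to-noise ratios," arXiv:1602.08006.

[9] L. Comminges, O. Collier, M. Ndaoud and A. B. Tsybakov, "Adaptive robust estimation in sparse vector model," arXiv:1802.04230.

[10] D. R. Pauluzzi and N. C. Beaulieu, "A comparison of SNR estimation techniques for the AWGN channel," *IEEE Trans. Commun.*, 2000.

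[11] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, 2020.

[12] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

[13] U. Girish, A. Tal and K. Wu, "Fourier growth of parity decision trees," *Proc. CCC*, 2021.

[14] N. Bansal and M. Sinha, "$k$-Forrelation optimally separates quantum and classical query complexity," *Proc. STOC*, 2021.

[15] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, 1983.

[16] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
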